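# The Limits of Robustness from Privacy When the Seed Is Visible

Claude

*Autonomous unpublished manuscript*

## Abstract

Private mechanisms are known to resist corruption of their input. Zhang and Chen proved this for Maximum Bayesian Privacy (MBP), and group privacy gives the analogue for differential privacy (DP). Both arguments fix the corruption before the mechanism draws its random seed. This paper studies how much robustness remains when the attacker sees the seed first.

For $\xi$-MBP we find the exact optimal factor by which the failure probability grows. It is $1+3\xi+O(\xi^2)$ for small $\xi$ and asymptotic to $\xi e^{2\xi}$ for large $\xi$. For $\epsilon$-DP and $k$ corrupted records, a standard sampler multiplies the odds of failure by at most $e^{2\epsilon k}$, the square of the group privacy factor. Our main result is that the squaring is unavoidable, even for i.i.d. data and non-private algorithms tailored to the task. As $\epsilon\to0$ with $\epsilon k$ fixed, the resulting failure bound is exact whenever it is at least $1/2$, and tight within a factor of two otherwise. A visible seed therefore halves the number of corruptions that privacy can certify. For perturbations measured in a general norm, the bound is exact at every failure level.

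## 1. Introduction

Learning systems are asked both to protect their data and to keep working when that data is tampered with. The first property gives some of the second. Zhang and Chen [1, Theorem 4.3] show that a $\xi$-MBP mechanism with failure probability $\beta$ is Probably Approximately Correct (PAC) robust. Their proof bounds the failure probability on a perturbed dataset by $e^{2\xi}\beta$, which is at most $(1+4\xi)\beta$ for small $\xi$.

Their definition of PAC robustness asks for accuracy on all perturbed datasets with high probability, and the order of these quantifiers matters. Their proof treats one perturbation at a time, whereas their notion of input robustness puts the worst perturbation inside the expectation. If that expectation includes the seed, the attacker may choose the perturbation after seeing it. This happens, for example, when a client runs a randomizer on a seed fixed in advance and can still edit its own data.

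Privacy constrains only the output law on each input. Robustness to this attacker also depends on how those laws are coupled. We ask what the best coupling, or the best algorithm of any kind, can guarantee. We make three contributions.

- **First**, we find the exact constant that replaces $1+4\xi$ for MBP (Theorem 4.1).
- **Second**, we prove that a visible seed doubles the exponent in group privacy. Theorem 4.3 gives the exact failure curve above $1/2$ for i.i.d. tasks. Theorem 4.4 gives the exact exponent for every fixed $\epsilon$.
- **Third**, we determine the entire curve for input robustness in general norms (Theorem 5.1).

Section 2 reviews related work and Section 3 describes the model. Sections 4 and 5 state the results, which are proved in the appendices. Table 1 collects the notation.

**Table 1: Notation**

| Notation | Meaning |
|---|---|
| $S,\ d_H$ | dataset in $\mathcal X^n$, Hamming distance |
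| $M_S$ | output law of the mechanism $M$ on $S$ |
| $A(S,\omega)$ | output of the algorithm $A$ with seed $\omega$ |
| $\mathcal W,\ U$ | output set, set of bad outputs |
| $\beta,\ k$ | clean failure probability, corruption budget |
| $\Phi_r(\beta)$ | $e^{2r}\beta/(1-\beta+e^{2r}\beta)$ |

## 2. Related Work

### 2.1 Relation between Privacy and Robustness

The connection goes back to Dwork and Lei [2]. Georgiev and Hopkins [3] use group privacy to show that an accurate DP mechanism is robust, for arbitrary sets of good outputs. Asi, Ullman and Zakynthinou [4] and Hopkins et al. [5] give conversions for estimation. Like [1], the argument in [3] takes the corruption to be independent of the seed.

### 2.2 Visible and Secret Randomness

The two kinds of attacker have been distinguished in work on targeted poisoning [6, 7]. For binary classification, Chornomaz, Koren, Moran and Waknine [7] prove that a suitable learner loses nothing by revealing its seed. Our lower bounds show that this fails for tasks with many outputs. We know of no earlier lower bound in our setting that exceeds the group privacy factor.

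### 2.3 Couplings of Many Distributions

Angel and Spinka [8] and Bavarian et al. [9] study optimal disagreement probabilities for simultaneous couplings. Proposition 4.2 uses the exponential-clock coupling found in [8], with a calculation in the style of the Poisson matching lemma [10]. We claim no novelty for that technique. Our MBP sampler is a form of truncated rejection sampling, which Feldman and Talwar [11] use to compress local randomizers.

Makur and Singh [12] minimize the expected number of distinct values in a coupling. They determine it for three distributions, and they show that it equals $\sum_w\max_S M_S(w)$ when the second-largest probabilities sum to at most one. Under $\xi$-MBP this expression is at most $e^\xi$. Appendix A finds the true worst case, which is asymptotic to $\xi e^\xi$.

**Table 2: Failure probability after corruption**

| Guarantee | Secret seed | Visible seed |
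|---|---|---|
| $\xi$-MBP | at most $e^{2\xi}\beta$ [1] | $e^\xi\lambda(\xi)\beta$, optimal constant |
| $\epsilon$-DP, $k$ records | at most $e^{\epsilon k}\beta$ [3] | $\Phi_{\epsilon k}(\beta)$, optimal above $1/2$ as $\epsilon\to0$ |
| $r$-metric privacy, radius 1 | at most $e^{r}\beta$ | $\Phi_r(\beta)$, optimal for all $\beta$ |

## 3. Attack and Defense Framework

The record universe $\mathcal X$ and the output set $\mathcal W$ are finite.

### 3.1 Attack Model

**Attacker's Objective.** The attacker wants the output to fall in the bad set $U$.

**Attacker's Capability.** It may replace up to $k$ records. For MBP it may replace the whole dataset, as in [1].

**Attacker's Knowledge.** It knows the algorithm, the data, $U$ and the seed. Privacy is measured against a separate observer who does not know the seed.

### 3.2 Protection Model

**Protector's Objective.** The protector minimizes the probability that a successful corruption exists.

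**Protector's Method.** It chooses an algorithm $A(S,\omega)\in\mathcal W$, with $\omega$ independent of the clean data. The algorithm *implements* $M$ if $A(S,\omega)$ has law $M_S$ for every $S$. Computation is unrestricted.

## 4. Privacy Measurements and PAC Robustness with a Visible Seed

### 4.1 Measurements for Privacy

**Definition 4.1 (MBP and DP).** Fix a prior of full support on datasets, and let $Q$ be the resulting output law. By Bayes' rule, the $\xi$-MBP condition of [1] reads
$$e^{-\xi}Q(w)\le M_S(w)\le e^{\xi}Q(w)\qquad\text{for all }S,w.$$
A mechanism is $\epsilon$-DP if $M_S(w)\le e^\epsilon M_{S'}(w)$ whenever $d_H(S,S')=1$.

### 4.2 Measurements for PAC Robustness

**Definition 4.2 (Tasks and Failure).** A *task* is a finite family of pairs $(\Pi,U)$, where $\Pi$ is a law on datasets and $U\subseteq\mathcal W$. It is *i.i.d.* if each $\Pi$ has the form $P^n$. A mechanism has *clean failure* at most $\beta$ if $\mathbb E_{S\sim\Pi}M_S(U)\le\beta$ for every pair. The *visible-seed failure* of an algorithm is
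$$\mathrm{fail}_k(A)=\max_{(\Pi,U)}\ \Pr_{S\sim\Pi,\ \omega}\big[\exists S':\ d_H(S,S')\le k,\ A(S',\omega)\in U\big].$$

**Remark.** In Theorems 4.3 and 4.4, the data law determines $U$. These tasks therefore have the form used in [1]. Identify $w$ with the basis vector $e_w$ and take the statistic $\mu=-\mathbf 1_U$. Then $w\notin U$ exactly when $\|e_w-\mu\|_\infty\le1$.

As in [1, Theorem 4.3], the output set and the accuracy requirement are the same before and after corruption. This matters for the lower bounds: if a constant-factor loss in norm error is acceptable, an estimator can be made deterministic [5].

### 4.3 PAC Robustness of Bayesian Private Algorithms

For $\xi>0$ put $p=1/(1+e^\xi)$. Let $\psi$ be the piecewise linear function with $\psi(j)=(1-p)^j$ at the integers $j\ge0$. Define $\lambda(\xi)$ by $\psi(\lambda(\xi))=p$.

**Theorem 4.1 (Exact Constant for MBP).** *Every $\xi$-MBP mechanism has an implementation $A$ such that, for all $S$ and $U$,*
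$$\Pr_\omega\big[\exists S':A(S',\omega)\in U\big]\le e^\xi\lambda(\xi)\,M_S(U).$$
*For every $\xi>0$, this statement is false with any smaller constant.*

If $e^\xi\le(1+\sqrt5)/2$, then $\lambda(\xi)=1+e^\xi-e^{-\xi}$ and the constant is $e^{2\xi}+e^\xi-1$. So the factor $1+4\xi$ of [1] can be kept against the stronger attacker for $\xi\le0.325\ldots$, and the optimal first-order coefficient is 3. In general $\lambda(\xi)$ is within 1 of $\ln p/\ln(1-p)$, so the constant grows like $\xi e^{2\xi}$.

### 4.4 PAC Robustness of Differentially Private Algorithms

Under MBP, one reference law is close to every output law. DP offers no such reference, but the following bound holds.

**Proposition 4.2 (Upper Bound).** *Every $\epsilon$-DP mechanism has an implementation $A$ with the following property. For every $k$ and every task on which the mechanism has clean failure at most $\beta$,*
$$\mathrm{fail}_k(A)\le\Phi_{\epsilon k}(\beta).$$

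The proof pays $e^{\epsilon k}$ twice, once for promoting bad outputs and once for demoting good ones. Our main theorem shows that no algorithm avoids the second payment. Define
$$\Psi_r(\beta)=\begin{cases}\Phi_r(\beta),&\beta\ge 1/(1+e^{2r}),\\[2pt] \tfrac12(1+e^{2r})\beta,&\beta<1/(1+e^{2r}).\end{cases}$$
The first case is exactly the range where $\Phi_r(\beta)\ge1/2$. In both cases $\Psi_r\ge\Phi_r/2$.

**Theorem 4.3 (Lower Bound for I.I.D. Tasks).** *Fix $r>0$, $\beta\in(0,1)$ and $\zeta>0$. For every sufficiently large $k$, with $\epsilon=r/k$, there is an i.i.d. task such that:*

1. *some $\epsilon$-DP mechanism has clean failure at most $\beta$;*
2. *every algorithm $A$, private or not, has $\mathrm{fail}_k(A)\ge\Psi_r(\beta)-\zeta$.*

Thus, for fixed $\beta<1/2$ and $\epsilon\to0$, the largest budget at which privacy certifies failure at most $1/2$ is
$$k=\frac{1+o(1)}{2\epsilon}\,\ln\frac{1-\beta}{\beta}.$$
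With a secret seed, group privacy certifies $\epsilon^{-1}\ln(1/(2\beta))$ corruptions, about twice as many for small $\beta$. The same halving occurs when $\epsilon$ is fixed.

**Theorem 4.4 (Lower Bound at Every Privacy Level).** *Fix $\epsilon>0$ and $\zeta\in(0,1)$. For every sufficiently large $k$ and every $n\ge2k$, there is a task with deterministic datasets such that:*

1. *some $\epsilon$-DP mechanism has clean failure at most $e^{-(2-\zeta)\epsilon k}$;*
2. *every algorithm $A$ has $\mathrm{fail}_k(A)\ge1-\zeta$.*

With a secret seed, this mechanism withstands $(2-2\zeta)k$ corruptions with failure probability at most $e^{-\zeta\epsilon k}$. With a visible seed, no algorithm withstands $k$.

Both proofs fix the seed and study the list of outputs that the attacker can reach. A long list is likely to meet a small bad set that the algorithm cannot see. Two datasets within distance $2k$ share a corruption, so their lists intersect. The Erdős–Ko–Rado theorem then limits how often a short list can be entirely correct.

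## 5. Theoretical Limit of Input Robustness

Now let the inputs $z$ range over a convex subset of a normed space. A mechanism is *$r$-metric private* if $M_z(w)\le e^{r\|z-z'\|}M_{z'}(w)$ for all $z,z',w$. We scale the norm so that the attack radius is 1. Following the form of input robustness in [1], we put the worst perturbation inside the expectation:
$$\mathrm{rob}(A;z,U)=\mathbb E_\omega\Big[\sup_{\|z'-z\|\le1}\mathbf 1\{A(z',\omega)\in U\}\Big].$$

**Theorem 5.1 (Exact Curve for Input Robustness).** *Every $r$-metric private mechanism has an implementation with $\mathrm{rob}(A;z,U)\le\Phi_r(M_z(U))$ for all $z$ and $U$.*

*Conversely, fix $r>0$, $\beta\in(0,1)$ and $\zeta>0$. There are a finite-dimensional norm and an $r$-metric private mechanism such that, for every algorithm $A$, some $z$ and $U$ satisfy*
$$M_z(U)\le\beta\qquad\text{and}\qquad\mathrm{rob}(A;z,U)\ge\Phi_r(\beta)-\zeta.$$

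## 6. Conclusions

Privacy still yields robustness when the seed is visible, provided the mechanism is sampled suitably. For MBP the optimal factor is $e^\xi\lambda(\xi)$. For DP the exponent of group privacy doubles, and no redesign of the algorithm prevents this in general. One gap remains: for record corruptions with $\Phi_{\epsilon k}(\beta)<1/2$, our bounds differ by a factor of at most two. Theorem 5.1 shows that any improvement of the upper bound there would have to use the geometry of Hamming distance.

## Appendix A. Analysis for Theorem 4.1

Write $\lambda=\lambda(\xi)$. The function $\psi$ is convex and strictly decreasing, and $\lambda>1$ because $p<1-p$.

**Upper bound.** On the support of $Q$, write
$$M_S/Q=e^\xi h_S+e^{-\xi}(1-h_S),\qquad 0\le h_S\le1.$$
Taking expectations under $Q$ gives $\mathbb E_Qh_S=p$.

The seed consists of an integer $L\in\{\lfloor\lambda\rfloor,\lceil\lambda\rceil\}$ with mean $\lambda$, and independent pairs $(w_j,u_j)\sim Q\times\mathrm{Unif}[0,1]$ for $j\le L$. On input $S$, output the first $w_j$ with $u_j\le h_S(w_j)$. If there is none, output $w_1$.

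No pair is accepted with probability $\mathbb E(1-p)^L=\psi(\lambda)=p$. Given this event, the output has density $(1-h_S)/(1-p)$ with respect to $Q$. Given its complement, the density is $h_S/p$. The overall density is
$$\frac{1-p}{p}\,h_S+\frac p{1-p}\,(1-h_S)=M_S/Q,$$
so the algorithm implements $M$. Whatever the input, the output is one of $w_1,\dots,w_L$. One of these lies in $U$ with probability at most $\lambda Q(U)\le\lambda e^\xi M_S(U)$.

**Lower bound.** Let $\mathcal W=[N]$ and $a=\lfloor pN\rfloor$. A dataset is a single record $x\subseteq[N]$ of size $a$, and the prior is uniform. Set
$$M_x(i)=\begin{cases}e^\xi/N,&i\in x,\\ b_N/N,&i\notin x,\end{cases}\qquad b_N=\frac{N-ae^\xi}{N-a}.$$
Then $b_N\in[e^{-\xi},1]$ and $b_N\to e^{-\xi}$. By symmetry $Q$ is uniform, so $M$ is $\xi$-MBP.

Take any implementation, and let $\Lambda$ be the range of $A(\cdot,\omega)$. For uniform $x$ independent of $\omega$,
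$$\Pr[\Lambda\cap x=\emptyset]\le\Pr[A(x,\omega)\notin x]=1-ae^\xi/N=p+o(1).$$
A fixed set of size $j$ misses $x$ with probability tending to $(1-p)^j$. Since $(1-p)^j\to0$ as $j\to\infty$, this probability is at least $\psi(j)-o(1)$ uniformly in $j$. Jensen's inequality gives $\psi(\mathbb E|\Lambda|)\le p+o(1)$, so $\mathbb E|\Lambda|\ge\lambda-o(1)$.

Hence some $i$ has $\Pr[i\in\Lambda]\ge(\lambda-o(1))/N$. Choose $U=\{i\}$ and a dataset $x$ not containing $i$. Then
$$\Pr[i\in\Lambda]\big/M_x(U)\ge e^\xi\lambda-o(1).\qquad∎$$

## Appendix B. Analysis for Proposition 4.2

Let the seed be independent $\mathrm{Exp}(1)$ variables $(E_w)_{w\in\mathcal W}$, and set
$$A(S,\omega)=\arg\min_w E_w/M_S(w).$$
Fix $S$ and $U$, and put $b=M_S(U)$. All output laws have the same support, so the cases $b\in\{0,1\}$ are immediate. Otherwise, let $T_1$ and $T_2$ be the minima of $E_w/M_S(w)$ over $U$ and over its complement. They are independent exponential variables with rates $b$ and $1-b$.

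Put $r=\epsilon k$. Every permitted $S'$ satisfies $e^{-r}M_S\le M_{S'}\le e^rM_S$. If any of them has $A(S',\omega)\in U$, then $e^{-r}T_1\le e^rT_2$. This single event has probability
$$\frac{b}{b+e^{-2r}(1-b)}=\Phi_r(b).$$
The function $\Phi_r$ is increasing and concave, so averaging over $S$ finishes the proof. ∎

## Appendix C. Lists of Reachable Outputs

Identify subsets of $[N]$ with their indicator vectors, and write $x\triangle x'$ for the symmetric difference. Let $\mu_s$ be the law that includes each element independently with probability $s$. We use two published results.

- **Biased Erdős–Ko–Rado theorem [13].** If $s\le1/2$ and any two members of a family of subsets of $[N]$ intersect, then the family has $\mu_s$-measure at most $s$. The same bound holds for the family of all their supersets, which is also intersecting.
- **Bounded differences [14].** Suppose that $f$ changes by at most 1 when one coordinate changes. Then under $\mu_s$, each of the events $f\ge\mathbb Ef+u$ and $f\le\mathbb Ef-u$ has probability at most $e^{-2u^2/N}$.

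**Lemma C.1.** *Fix $s\in(0,1)$ and an integer $\ell\ge1$, and let $t=N^{3/5}$. Assign a list $\Lambda(x)\subseteq[N]$ to every $x\subseteq[N]$. Call $x$ safe if $|\Lambda(x)|\le\ell$ and $\Lambda(x)\subseteq x$. Suppose that one of the following holds.*

*(a) $s\le1/2$, and $\Lambda(x)\cap\Lambda(x')\neq\emptyset$ whenever $|x\triangle x'|\le2t$.*

*(b) $\Lambda(x_0)\cap\dots\cap\Lambda(x_\ell)\ne\emptyset$ whenever $x_0,\dots,x_\ell$ all lie within Hamming distance $t$ of one set.*

*Then $\mu_s(\text{safe})\le s+o(1)$ as $N\to\infty$, uniformly in $\Lambda$.*

*Proof.* There are at most $(N+1)^\ell$ sets of size at most $\ell$. Call such a set $L$ *heavy* if its class $\{x:\Lambda(x)=L\}$ has measure at least $(N+1)^{-\ell-1}$. The safe sets whose lists are not heavy have total measure at most $1/(N+1)$.

For heavy $L$, let $D_L(y)$ be the Hamming distance from $y$ to the class of $L$. The lower tail bound, applied to the event $D_L=0$, gives
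$$\mathbb ED_L\le\sqrt{(\ell+1)N\ln(N+1)/2}\le t/2$$
for large $N$. The upper tail bound then gives $\Pr[D_L>t]\le\exp(-N^{1/5}/2)$. By a union bound, some $y$ is within distance $t$ of every heavy class.

Under (a), any two heavy lists therefore intersect. By the biased Erdős–Ko–Rado theorem, the sets containing a heavy list have measure at most $s$.

Under (b), any $\ell+1$ heavy lists have a common element. It follows that all heavy lists do. Otherwise, take one heavy list and, for each of its elements, a heavy list missing that element. These at most $\ell+1$ lists have empty intersection, a contradiction. So every safe $x$ with a heavy list contains one fixed element, an event of measure $s$. ∎

**Random bad sets.** Write $R=e^{2r}$. Suppose that $s\in(0,1)$ and $\theta\in(0,1]$ satisfy
$$\beta=\frac{\theta(1-s)}{sR+1-s}.\tag{1}$$
Fix a small $\eta>0$, and choose $\ell$ with $(1-\eta)^\ell\le\eta$. Below, the constants in $O(\eta)$ depend only on $r,s,\theta$.

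Draw $x\sim\mu_s$. Then independently place each $i\in x$ in $U$ with probability $\eta$, and each $i\notin x$ with probability $\theta$. Call $(x,U)$ *regular* if
$$|x|\ge(s-\eta)N,\qquad|U\cap x|\le2\eta N,\qquad|U\setminus x|\le(\theta(1-s)+\eta)N.$$

**Lemma C.2.** *For large $N$, the following hold.*

*(i) If $(x,U)$ is regular and $\nu(i)\propto\tilde R^{x_i}$ with $\tilde R\ge1$ and $\tilde R=R+O(\eta)$, then $\nu(U)\le\beta+O(\eta)$.*

*(ii) If $\Lambda$ satisfies (a) or (b), then*
$$\Pr\big[(x,U)\text{ is regular and }\Lambda(x)\cap U\ne\emptyset\big]\ge\theta(1-s)-O(\eta).$$

*Proof.* For (i), substitute the regularity bounds into
$$\nu(U)=\frac{\tilde R|U\cap x|+|U\setminus x|}{N+(\tilde R-1)|x|}$$
and use (1).

For (ii), Lemma C.1 shows that $x$ is unsafe with probability at least $1-s-o(1)$. Fix an unsafe $x$. If $\Lambda(x)\not\subseteq x$, then $U$ meets $\Lambda(x)$ with probability at least $\theta$. Otherwise $\Lambda(x)$ contains more than $\ell$ elements of $x$, and $U$ meets it with probability at least $1-\eta$. Finally, regularity fails with probability $o(1)$ by the law of large numbers. ∎

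## Appendix D. Analysis for Theorem 4.3

If $\beta\ge1/(1+R)$, take $s=1-\Phi_r(\beta)$ and $\theta=1$. Otherwise take $s=1/2$ and $\theta=(1+R)\beta$. In both cases $s\le1/2$, equation (1) holds, and $\theta(1-s)=\Psi_r(\beta)$.

We obtain clean failure at most $\beta+O(\eta)$ and visible-seed failure at least $\Psi_r(\beta)-O(\eta)$. Since $\Psi_r$ is continuous, applying this to a slightly smaller $\beta$ proves the theorem. The parameters are chosen in this order: $\eta$ small, then $\ell$, then $N$ large, then $k$ large.

### D.1 The Task

The output set is $[N]$. There are four kinds of record:

- a blank $\bot$;
- a *set record* $\langle x\rangle$ for each $x\subseteq[N]$;
- a *point record* $j$ for each $j\in[N]$;
- a *tag* for each $U\subseteq[N]$.

Put $m=kN^{-2/3}$ and take any $n\ge3k+mN$. The law $P_{x,U}$ gives mass $(2-6\eta)k/n$ to $\langle x\rangle$, mass $m/n$ to each point record $j\in x$, and mass $\eta k/n$ to the tag of $U$. The remaining mass is on $\bot$. The task consists of the pairs $(P_{x,U}^n,U)$ with $(x,U)$ regular.

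### D.2 The Mechanism and Its Privacy

We use an exponential mechanism [15]. Its usual analysis loses a factor of two through the normalizing constant. We avoid that loss by discounting set records that disagree with the point records.

Let $F(S)$ count the set records in $S$, and let $n_j(S)$ count the copies of the point record $j$. Define
$$\Delta_x(S)=F(S)+\sum_{j=1}^N|n_j(S)-mx_j|,\qquad
\varphi(u)=\begin{cases}1,&u\le3k,\\ \max\{0,\,1-\eta\ln(u/(3k))\},&u>3k.\end{cases}$$
Summing over set records with multiplicity, put
$$v(S)=\sum_{\langle x\rangle\text{ in }S}\varphi(\Delta_x(S))\,x\in\mathbb R^N,\qquad M_S(i)\propto e^{\epsilon'v_i(S)},\qquad\epsilon'=\frac\epsilon{1+5\eta}.$$
The function $\varphi$ vanishes from $B=3ke^{1/\eta}$ onwards. Since $\Delta_x\ge F$, every dataset satisfies $0\le v_i(S)\le B$.

Let $S$ and $S'$ differ in one position, and let $F_0$ count the set records in the other positions. Each $\Delta_x$ changes by at most 2 and is at least $F_0$ on both datasets. Also $|\varphi'(u)|\le\eta/u$ almost everywhere. So the total contribution of the $F_0$ shared set records changes by at most $2\eta$ in each coordinate.

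The differing position contributes $ax$ to $v(S)$ and $a'x'$ to $v(S')$, where $a,a'\in[0,1]$. The coefficient is zero if the record is not a set record. By symmetry assume $a\le a'$. Then
$$g:=v(S')-v(S)=(a'-a)x'+a(x'-x)+h,\qquad\|h\|_\infty\le2\eta.\tag{2}$$

If $a>0$, then $\Delta_x(S)<B$ and $\Delta_{x'}(S)<B+2$. The triangle inequality gives $m|x\triangle x'|\le2B+2\le3B$, so
$$|x\triangle x'|\le9e^{1/\eta}N^{2/3}.$$

For $\tau\in[0,1]$, let $\nu_\tau(i)\propto\exp(\epsilon'(v_i(S)+\tau g_i))$. All these scores lie in $[0,B]$, so $\nu_\tau(i)\le e^{\epsilon B}/N$. The number $\epsilon B=3re^{1/\eta}$ depends on neither $N$ nor $k$. Hence, for large $N$, we have $\nu_\tau(x\triangle x')\le\eta$ whenever $a>0$. Now (2) gives
$$\Big|\frac{d}{d\tau}\ln\nu_\tau(i)\Big|=\epsilon'\,|g_i-\mathbb E_{\nu_\tau}g|\le\epsilon'\big[(a'-a)+a(1+\eta)+4\eta\big]\le\epsilon.$$
Integrating over $\tau$ shows that $M$ is $\epsilon$-DP on all of $\mathcal X^n$.

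### D.3 Accuracy

Generate the sample by first labelling its positions independently. A position is labelled "set" with probability $(2-6\eta)k/n$, "tag" with probability $\eta k/n$, and $j$ with probability $m/n$ for each $j\in[N]$. Otherwise it is blank. Set and tag positions receive $\langle x\rangle$ and the tag of $U$ respectively. A position labelled $j$ receives the point record $j$ if $j\in x$, and $\bot$ otherwise. The law of the labels does not depend on $(x,U)$.

Call a labelling *typical* if:

- the number $F$ of set labels lies in $[(2-7\eta)k,(2-5\eta)k]$;
- there are at most $2\eta k$ tag labels;
- each label $j$ occurs between $m-m/N$ and $m+m/N$ times.

With $N$ fixed and $k$ large, Chebyshev's inequality shows that the labelling is typical with probability at least $1-\eta$.

For a typical labelling, $\Delta_x(S)\le2k+m\le3k$, so $v(S)=Fx$. Thus $M_S(i)\propto\tilde R^{x_i}$ with $\tilde R=e^{\epsilon'F}=R+O(\eta)$. By Lemma C.2(i), the clean failure is at most $\beta+O(\eta)$.

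### D.4 The Attack

Fix any algorithm $A$, a seed $\omega$ and a typical labelling. For each $x\subseteq[N]$, let $S_x$ be the resulting sample with its tags replaced by blanks. It does not depend on $U$. Define
$$\Lambda(x)=\{A(S',\omega):d_H(S',S_x)\le(1-2\eta)k\}.$$
The attacker can reach every element of $\Lambda(x)$ from the true sample with at most $k$ replacements.

If $|x\triangle x'|\le2N^{3/5}$, then for large $N$ and $k$,
$$d_H(S_x,S_{x'})\le F+2N^{3/5}\cdot2m\le(2-5\eta)k+4kN^{-1/15}\le2(1-2\eta)k-2.$$
Changing half of the differing positions gives a dataset within $(1-2\eta)k$ of both $S_x$ and $S_{x'}$. Its output lies in both lists, so condition (a) holds.

Apply Lemma C.2(ii), and average over the seed and the labelling. With probability at least $\theta(1-s)-O(\eta)$, the pair $(x,U)$ is regular and the attack succeeds. Some fixed regular pair therefore has attack probability at least $\Psi_r(\beta)-O(\eta)$. ∎

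## Appendix E. Analysis for Theorem 4.4

Put $s=\zeta/4$, $\eta=\zeta/5$, $\epsilon_1=(1-2\eta)\epsilon$ and $\rho=e^{-2\epsilon k}$. Choose $\ell$ with $(1-\rho)^\ell\le s$, and let $N$ be large in terms of all other parameters.

**The records.** Draw $K=(N+1)^{\ell+1}$ independent sets $x^1,\dots,x^K$ from $\mu_s$. With probability tending to one, they have two properties.

- **(P1)** For any $j\le n$ distinct indices $a_1,\dots,a_j$ and any $z\in\{0,1\}^j$, the fraction of $i\in[N]$ with $(x_i^{a_1},\dots,x_i^{a_j})=z$ is within a factor $e^{\pm\eta\epsilon/2}$ of $s^{|z|}(1-s)^{j-|z|}$.
- **(P2)** For every intersecting family of sets of size at most $\ell$, at most $2sK$ indices $a$ have $x^a$ containing a member of the family.

Property (P1) consists of polynomially many conditions in $N$, and each fails with probability $e^{-\Omega(N)}$ by Hoeffding's inequality. For (P2), the biased Erdős–Ko–Rado theorem and Hoeffding's inequality bound the failure probability for one family by $e^{-2s^2K}$. There are at most $2^{(N+1)^\ell}$ families, so a union bound applies.

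Fix sets with both properties. The records are the indices $a\in[K]$, a tag for each subset of $[N]$, and $\bot$. The output set is $[N]$.

**The mechanism.** Define $b_0=s$ and
$$b_{j+1}=\min\{e^{\eta\epsilon}b_j,\ 1-e^{-\epsilon_1}(1-b_j)\}.$$
This sequence increases, stays below 1, and satisfies
$$1\le\frac{b_{j+1}}{b_j}\le e^{\eta\epsilon},\qquad e^{-\epsilon_1}\le\frac{1-b_{j+1}}{1-b_j}\le1.\tag{3}$$
The first branch of the minimum is used at most $\ln(1/s)/(\eta\epsilon)$ times. Hence
$$1-b_j\le s^{-1/\eta}e^{-\epsilon_1j}.\tag{4}$$

If $S$ contains $n_a$ copies of the index $a$, let $M_S(i)$ be proportional to
$$W_S(i)=\prod_{a=1}^K\Big(\frac{b_{n_a}}s\Big)^{x^a_i}\Big(\frac{1-b_{n_a}}{1-s}\Big)^{1-x_i^a}.$$
At most $n$ factors differ from 1, and each factor has mean 1 when $x^a_i$ is replaced by a Bernoulli$(s)$ variable. By (P1), $\sum_iW_S(i)$ is within a factor $e^{\pm\eta\epsilon/2}$ of $N$.

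A replacement lowers at most one count and raises at most one other. By (3), it changes $W_S(i)$ by a factor within $e^{\pm(\epsilon_1+\eta\epsilon)}$. It changes the normalizing sum by a factor within $e^{\pm\eta\epsilon}$. So $M$ is $\epsilon$-DP.

**The task.** For each $a\in[K]$ and each $T\subseteq[N]$ with $|T|\le2\rho N$, let $U=([N]\setminus x^a)\cup T$. The corresponding dataset consists of $2k-2$ copies of $a$, then the tag of $U$, then blanks. On this dataset $W_S\le1/s$. So (P1) and (4) give
$$M_S(U)\le e^{\eta\epsilon}\big(s^{-1/\eta}e^{-\epsilon_1(2k-2)}+2\rho/s\big).$$
This is at most $e^{-(2-\zeta)\epsilon k}$ for large $k$, because $2\epsilon_1=(2-4\zeta/5)\epsilon$.

**The attack.** Let $S_{a,a'}$ consist of $k-1$ copies of $a$, then $k-1$ copies of $a'$, then blanks. Fix $A$ and $\omega$, and put
$$\Lambda(a)=\{A(S_{a,a'},\omega),\ A(S_{a',a},\omega):a'\in[K]\}.$$
Each element is reachable with at most $k$ replacements from any clean dataset with index $a$. The lists $\Lambda(a)$ and $\Lambda(a')$ share the element $A(S_{a,a'},\omega)$.

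By (P2), at least a $1-2s$ fraction of the indices have $\Lambda(a)\not\subseteq x^a$ or $|\Lambda(a)|>\ell$. Choose $a$ uniformly and $T\sim\mu_\rho$. In the first case $\Lambda(a)$ meets $U$. In the second it meets $T$ with probability at least $1-s$. Also $\Pr[|T|>2\rho N]\le s$ for large $N$. Averaging over $\omega$, some pair in the task has attack probability at least $1-4s=1-\zeta$. ∎

## Appendix F. Analysis for Theorem 5.1

The upper bound follows from the argument of Appendix B, which uses only the likelihood-ratio bounds $e^{\pm r}$.

For the lower bound, take $s=1-\Phi_r(\beta)$ and $\theta=1$, so that (1) holds. Choose $\eta$ and $\ell$ as in Appendix C. On the input set $[0,2]^N$, define
$$\|\delta\|=\max\{\|\delta\|_\infty,\ N^{-2/3}\|\delta\|_1\},\qquad M_z(i)\propto\exp\Big(\frac{rz_i}{1+\eta}\Big).$$
Every output has probability at most $e^{2r}/N$. For large $N$, the derivative of $\ln M_z(i)$ in direction $\delta$ therefore has absolute value at most
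$$\frac r{1+\eta}\Big(\|\delta\|_\infty+\frac{e^{2r}}N\|\delta\|_1\Big)\le r\|\delta\|.$$
So $M$ is $r$-metric private. By Lemma C.2(i), $M_{2x}(U)\le\beta+O(\eta)$ for every regular $(x,U)$.

Fix $A$ and $\omega$, and let $\Lambda(x)$ be the set of outputs on inputs within distance 1 of $2x$. Suppose that $x_0,\dots,x_\ell$ all lie within Hamming distance $N^{3/5}$ of $y$. For large $N$, the set $H=\bigcup_j(x_j\triangle y)$ has size at most $(\ell+1)N^{3/5}\le N^{2/3}$. The input equal to 1 on $H$ and to $2y$ elsewhere is then within distance 1 of every $2x_j$. Its output lies in all $\ell+1$ lists, so condition (b) holds.

By Lemma C.2(ii) and averaging over $\omega$, some regular pair satisfies
$$\mathrm{rob}(A;2x,U)\ge1-s-O(\eta)=\Phi_r(\beta)-O(\eta).$$
Applying this to a slightly smaller $\beta$ and taking $\eta$ small completes the proof. ∎
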